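# The Minimax Error of Matrix Completion with Semirandom Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In semirandom matrix completion, each entry of a noisy $n\times n$ matrix of rank $r$ is revealed with probability $p$, and an adversary who has seen the noise then reveals more. Bhaskara, Ruwanpathirana and Wijewardena (2021) proved a recovery bound in this model that is about $\sqrt n$ times the error under random sampling, and asked whether the gap can be closed. We show that it cannot, and we determine the optimal error. For bounded incoherence, a sequence of semidefinite programs attains it up to a constant factor, from nearly the minimum number of samples and with no assumption on the singular values. When $r=n^{o(1)}$ and $n^{-1+\Omega(1)}\le p\le 1-\Omega(1)$, we also find the leading constant: the minimax Frobenius error at noise level $\sigma$ is

$$(1+o(1))\,\frac{\sigma n}{\sqrt2}\left(\sqrt{\log (n/r)}-\sqrt{\log (np/r)}\right),$$

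and polynomial time suffices to come within any fixed factor $1+\eta$ of it.

## 1 Introduction

A common way to handle missing and noisy covariates is to estimate the covariate matrix and then run principal component regression (PCR) on the estimate (Agarwal et al., 2019). The first step is noisy matrix completion. We see some entries of $M=M^*+E$, where $M^*$ has rank $r$ and $E$ has independent $\mathcal N(0,\sigma^2)$ entries. If entries are seen independently with probability $p$, the optimal Frobenius error is of order $\sigma\sqrt{rn/p}$ (Keshavan et al., 2010; Chen et al., 2019).

Bhaskara et al. (2021) allow an adversary who knows $M$ and $M^*$ to reveal further entries. Write $\mu$ for the incoherence of $M^*$, $\kappa$ for its condition number and $\sigma_{\min}$ for its $r$th singular value. Their main theorem says that a semidefinite program (SDP) returns $Z$ with

$$\|Z-M^*\|_F\lesssim \frac{\kappa^3r^3\mu^2}{p}\,\sigma n\sqrt{\log n},\tag{1}$$

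provided that $np\gtrsim\kappa^4\mu^2r^2\log^3n$ and $\sigma\lesssim\sigma_{\min}n^{-3/2}\log n$. They leave open the gap between (1) and the random case. This raises the question: *how much accuracy must be lost to an adversary who only adds observations?*

**Why extra entries hurt.** By revealing entries whose noise is positive, the adversary can imitate a shift of $M^*$. Its power is limited, since it can raise the frequency of a range of values by a factor of at most $1/p$. A shift by $\Delta$ multiplies the Gaussian tail at level $\tau$ by about $e^{\tau\Delta}$. This suggests that shifts larger than $\log(1/p)/\tau$ can be detected from the extreme residuals, and our algorithms use only those residuals.

### 1.1 Our results

Define

$$\mathcal R(k)=\sqrt{\frac{kn}{p}}+\frac{n\log(1/p)}{\sqrt{\log\left(e+(1-p)^2n/k\right)}},\qquad
\mathcal R_*=\frac n{\sqrt2}\left(\sqrt{\log\frac nr}-\sqrt{\log\frac{np}r}\right).$$

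**Result about the rate.** Theorems 1 and 2 give the following.

**Theorem (informal).** If $np\gtrsim\mu r\log^2n$ and $\mu r\le n/\log^4n$, a polynomial time algorithm has error $O(\sigma\mathcal R(\mu r))$. Every estimator has worst-case error $\Omega(\sigma\mathcal R(r))$, even when $\mu,\kappa\le2$ and $\sigma_{\min}$ is arbitrarily large.

For large $n$, the hypotheses of (1) imply ours. Under them, our bound improves (1) by a factor of order at least $\kappa^3r^3\mu^2\log n/(p\log(e/p))$. The lower bound answers the open question in the negative. For fixed $r$ and fixed $p<1$, the semirandom error is $\Theta(\sqrt{n/\log n})$ times the random one. Our algorithm takes $\sigma$, $p$ and $\mu r$ as inputs, whereas the SDP behind (1) needs only $\sigma$.

**Result about the constant.** Theorems 2 and 3 give the following.

**Theorem (informal).** If $\mu\ge2$, $\mu r=n^{o(1)}$ and $n^{-1+\Omega(1)}\le p\le1-\Omega(1)$, the minimax error is $(1+o(1))\sigma\mathcal R_*$. For each fixed $\eta>0$, error $(1+\eta)\sigma\mathcal R_*$ is attained in polynomial time.

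**Result about PCR.** The covariate term in the PCR bound of Bhaskara et al. improves by the square of the factor above (Section 6).

### 1.2 Related work

Cheng and Ge (2018) treat noiseless semirandom completion by spectrally reweighting the observations. Kelner et al. (2024) give a nearly linear time algorithm for $np\ge\mathrm{poly}(r,\mu,\log n)$, with an extension to noise. Gao et al. (2026) analyze nonconvex methods for noisy and one-bit data. These papers reveal entries with unknown probabilities $p_{ij}\ge p$. Our lower bound uses the adversary's knowledge of the noise, so it does not apply when the $p_{ij}$ are fixed in advance. Without noise, the sampling threshold is $np\asymp\mu r\log n$ (Hariri, 2026; Yan et al., 2026), and our condition is within a logarithm of it.

The closest statistical results concern *realisable contamination*, introduced by Ma et al. (2024). They found the inverse square root logarithmic rate for a Gaussian mean under value-dependent missingness. Verchand et al. (2026) obtain a rate of the same form as the second term of $\mathcal R$ for high-dimensional means, and give evidence that efficient algorithms cannot attain it (see also Diakonikolas et al., 2026). For regression with Gaussian design they minimize a convex loss, with $(1-p)/p$ in place of $\log(1/p)$ and an extra $\log\log$ factor. The use of tails and the scalar idea behind our lower bound come from this line of work.

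## 2 Notation and preliminaries

Throughout, $n$ is sufficiently large, $c,C$ are positive absolute constants that may change between lines, and $L=\log(1/p)$. We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ for the operator norm, nuclear norm, largest absolute entry and largest row norm. The entrywise product is $\circ$, and $\le$ between matrices is entrywise.

**Two factorization norms.** Let

$$\|N\|_\diamond=\min_{N=AB^T}\|A\|_{2,\infty}\|B\|_F,\qquad \|N\|_{\max}=\min_{N=AB^T}\|A\|_{2,\infty}\|B\|_{2,\infty}.$$

Both are norms with semidefinite descriptions. For example, $\|N\|_\diamond\le b$ exactly when some positive semidefinite $\begin{pmatrix}P&N\\N^T&Q\end{pmatrix}$ has all $P_{ii}\le1$ and $\operatorname{tr}Q\le b^2$. The definition gives

$$\|NQ\|_\diamond\le\|N\|_\diamond\|Q\|,\qquad\|N\|_\infty\le\|N\|_\diamond,\qquad\|N\|_*\le\sqrt n\|N\|_\diamond.$$

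The max norm dominates $\|\cdot\|_\infty$ and satisfies the standard inequalities

$$\|A\circ B\|_{\max}\le\|A\|_{\max}\|B\|_{\max},\quad \|A\circ B\|\le\|A\|_{\max}\|B\|,\quad|\langle A,B\rangle|\le n\|A\|_{\max}\|B\|.\tag{2}$$

**Gaussian tails.** Let $g$ be standard normal, with density $\phi$ and tail $\bar\Phi(s)=\Pr(g>s)$. Integrating the Mills bounds $\max(s,\frac12)\le\phi(s)/\bar\Phi(s)\le s+1$ gives, for $0\le a\le b$,

$$(b-a)\max\left(\tfrac{a+b}2,\tfrac12\right)\le\log\frac{\bar\Phi(a)}{\bar\Phi(b)}\le(b-a)\left(\tfrac{a+b}2+1\right).\tag{3}$$

In particular, $b=\sqrt{2\log(1/\bar\Phi(b))}+O(1)$, and $\mathbb E(g-b)_+^k\le C\bar\Phi(b)/(1+b)^k$ for $k=1,2$.

**Cited tools.** Besides standard concentration inequalities, we use three results.

* **(T1)** (Ledoux and Talagrand, 1991, Theorem 4.12.) Let $\varepsilon_i$ be independent uniform signs, $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and $\mathcal T$ be bounded. For $k\ge1$, the $L^k$ norm of $\sup_{t\in\mathcal T}|\sum_i\varepsilon_i\varphi_i(t_i)|$ is at most twice that of $\sup_{t\in\mathcal T}|\sum_i\varepsilon_it_i|$.
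* **(T2)** (Seginer, 2000.) A matrix $A$ with i.i.d. centered entries has $\mathbb E\|A\|\le C\,\mathbb E(\|A\|_{2,\infty}+\|A^T\|_{2,\infty})$.
* **(T3)** (Weighted polynomial approximation; see Lubinsky, 2007.) For bounded continuous $\chi:\mathbb R\to\mathbb R$ and $a,b>0$, some polynomial $P$ satisfies $|P(x)-\chi(x)|\le be^{a|x|}$ for all $x$.

### 2.1 The semirandom model

The matrix $M^*=U\Sigma V^T$ is fixed and has rank at most $r$. It is $\mu$-incoherent, with $\mu\ge1$: the rows of $U$ and $V$ have norm at most $\alpha=\sqrt{\mu r/n}$. Put $P_U=UU^T$ and $P_V=VV^T$.

The set $\Omega$ contains each index independently with probability $p$, independently of $E$. The adversary sees $M^*$, $E$ and $\Omega$, and picks any $\widetilde\Omega\supseteq\Omega$. We receive $\widetilde\Omega$ and the restriction $\mathcal P_{\widetilde\Omega}(M)$. In all algorithms and proofs we rescale so that $\sigma=1$.

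## 3 Semirandom matrix completion at the optimal rate

**Parameter choices and assumptions.** For a large constant $C_0$, assume

$$np\ge C_0\,\mu r\log^2n,\qquad\mu r\le n/\log^4n.\tag{4}$$

Set

$$q=\min\left\{p,\ \frac{\mu r}n\max\left(\log^3n,\ (1-p)^{-2}\right)\right\},$$

with $q=1$ if $p=1$. Define $\tau\ge\tau'\ge0$ by $\bar\Phi(\tau)=p\bar\Phi(\tau')=q/2$, and put

$$\Delta=\tau-\tau',\qquad\rho_*=n\Delta+\sqrt{\mu rn/p}.$$

By (3) and (4),

$$nq\ge C_0\mu r\log^2n,\qquad1+\tau\asymp\sqrt{\log(e/q)},\qquad\Delta\asymp\frac L{1+\tau}.\tag{5}$$

Also, (4) gives $1/q\ge\min\{(n/\mu r)^{1/4},(1-p)^2n/\mu r\}$. Hence $\rho_*\le C\mathcal R(\mu r)$.

Our loss is the squared insensitive loss of support vector regression:

$$\psi(z)=\tfrac12(|z|-\tau)_+^2,\qquad F(Z)=\sum_{(i,j)\in\widetilde\Omega}\psi(Z_{ij}-M_{ij}).$$

Given an estimate $Z_0$ and a radius $\rho$, consider the following program in the variables $Z,G,G'$:

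$$\begin{aligned}\mathrm{SDP}(Z_0,\rho):\quad\min F(Z)\quad\text{subject to}\quad&\|Z-Z_0\|_F\le\rho,\quad\|G\|_{2,\infty}\le\alpha,\quad\|G'\|_{2,\infty}\le\alpha,\\&\|Z-GZ_0\|_\diamond\le\alpha\rho,\quad\|Z^T-G'Z_0^T\|_\diamond\le\alpha\rho.\end{aligned}$$

Like Kelner et al. (2024), we halve an error bound in each round.

> **Algorithm 1.** Let $\rho_k=2^kC_1\rho_*$ for a large constant $C_1$.
>
> 1. Let $K\ge0$ be the least integer with $\rho_K\ge6p^{-1/2}(\|\mathcal P_{\widetilde\Omega}(M)\|_F+2n)$. Set $Z=0$.
> 2. For $k=K,K-1,\dots,0$, replace $Z$ by a solution of $\mathrm{SDP}(Z,\rho_k)$.
> 3. Return $Z$.

**Theorem 1.** *Assume (4). Algorithm 1 solves $O(\log(n+\|\mathcal P_{\widetilde\Omega}(M)\|_F/\sigma))$ SDPs of polynomial size. With probability at least $1-n^{-5}$, for every $\widetilde\Omega\supseteq\Omega$, its output satisfies*

$$\|Z-M^*\|_F\le C\sigma\,\mathcal R(\mu r).$$

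The feasible sets depend on the data, and so on the adversary. The first lemma places the errors inside multiples of one deterministic set,

$$\mathcal B=\left\{D:\ \|D\|_F\le1,\ \|D(I-P_V)\|_\diamond\le\alpha,\ \|D^T(I-P_U)\|_\diamond\le\alpha\right\}.$$

Splitting $D=DP_V+D(I-P_V)$ shows that every $D\in\mathcal B$ has $\|D\|_\infty\le2\alpha$ and $\|D\|_*\le2\sqrt{\mu r}$.

**Lemma 1.** *If $\|Z_0-M^*\|_F\le\rho$, then $M^*$ is feasible for $\mathrm{SDP}(Z_0,\rho)$, and every feasible $Z$ has $Z-M^*\in2\rho\mathcal B$.*

*Proof.* For feasibility take $G=P_U$ and $G'=P_V$, and note that $M^*-P_UZ_0=P_U(M^*-Z_0)$. If $Z$ is feasible, then $\|Z-M^*\|_F\le2\rho$. Since $M^*(I-P_V)=0$,

$$(Z-M^*)(I-P_V)=(Z-GZ_0)(I-P_V)+G(Z_0-M^*)(I-P_V).$$

Each term has $\diamond$-norm at most $\alpha\rho$. The transposed statements are proved in the same way. □

Next we cover $\mathcal B$ entrywise. We combine the perceptron argument of Zhang (2002) with random hyperplane sketches (Charikar, 2002). Some rows and columns may be much heavier than others, so each entry is decoded from whichever of two factorizations is cheaper for it.

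**Lemma 2.** *For each $s>0$ there is a set of at most $\exp(C\alpha^2s^{-2}\log n)$ matrices that approximates every $D\in\mathcal B$ to within $2s$ in $\|\cdot\|_\infty$.*

*Proof.* Let $m=\alpha^2/s^2$. We have $(DP_V)_{ij}=\langle D,F_{ij}\rangle$, where $F_{ij}=e_ie_j^TP_V$ has Frobenius norm at most $\alpha$. Start from $A=0$. While some $|\langle D-A,F_{ij}\rangle|$ exceeds $s$, add $\pm s\alpha^{-2}F_{ij}$ to $A$, with the sign of that inner product. Each step lowers $\|D-A\|_F^2$ by at least $1/m$. So there are at most $(2n^2+1)^m$ possible outcomes, and the outcome determines $DP_V$ to entrywise accuracy $s$. The same holds for $P_UD$.

Now write

$$(D(I-P_V))_{ij}=\langle x_i,b_j\rangle,\qquad((I-P_U)D)_{ij}=\langle a_i,y_j\rangle,$$

where $\|x_i\|,\|y_j\|\le1$ and both $\sum_i\|a_i\|^2$ and $\sum_j\|b_j\|^2$ are at most $\alpha^2$. Record $k_i=\lfloor\|a_i\|^2/s^2\rfloor$ and $l_j=\lfloor\|b_j\|^2/s^2\rfloor$. Each list sums to at most $m$, so there are at most $(n+1)^{2m}$ possibilities.

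We encode $\langle x_i,b_j\rangle$ to accuracy $s$ for all pairs with $l_j\le k_i$. If $l_j=0$, the estimate $0$ suffices. For the other pairs, pad the vectors with distinct new coordinates so that $\|x_i\|=1$ and $\|b_j\|=s\sqrt{l_j+1}$. Let $h=\lceil30\log n\rceil$ and draw a sequence of standard Gaussian vectors. Record the signs of the inner products of $x_i$ with the first $hk_i$ of them, and of $b_j$ with the first $hl_j$. This takes at most $2hm$ bits.

Suppose $1\le l_j\le k_i$. Among the first $hl_j$ signs, the fraction of disagreements times $\pi$ is an unbiased estimate of the angle between $x_i$ and $b_j$. By Hoeffding's inequality, its error exceeds $(2l_j)^{-1/2}$ with probability at most $2e^{-h/\pi^2}<n^{-2}$. Some draw is therefore accurate for all these pairs. Its bits determine each inner product to within $s\sqrt{(l_j+1)/(2l_j)}\le s$, and the decoder does not need the Gaussian vectors.

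Symmetrically, $2hm$ more bits encode $\langle a_i,y_j\rangle$ for all pairs with $k_i<l_j$. Every entry of $D$ is now determined to within $2s$. □

Summing this bound over scales, in the spirit of Srebro et al. (2010), gives a uniform lower bound.

**Lemma 3.** *Let $f_{ij}$ be independent random functions with $0\le f_{ij}(x)\le x^2$, nonincreasing on $x\le0$ and nondecreasing on $x\ge0$. Fix $\rho>0$. With probability at least $1-n^{-10}$, all $D\in\rho\mathcal B$ satisfy*

$$\sum_{ij}f_{ij}(D_{ij})\ge\frac12\sum_{ij}(\mathbb Ef_{ij})(D_{ij}/4)-C\alpha^2\rho^2\log^2n.$$

*Proof.* Rescale to $\rho=1$. We treat the positive entries; the negative ones are handled identically. Let $t_k=2^k\alpha/n$ for $0\le k\le\log_2n$, and let $t_{-1}=0$.

Apply Lemma 2 with accuracy $t_k/2$, and threshold the approximating matrices at $3t_k/2$. This gives a deterministic family of at most $\exp(C\alpha^2t_k^{-2}\log n)$ index sets. For each $D\in\mathcal B$, some member $S_k$ satisfies

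$$\{D_{ij}\ge2t_k\}\subseteq S_k\subseteq\{D_{ij}\ge t_k\}.$$

For fixed $k$, the variables $Y^k_{ij}=f_{ij}(t_k)-f_{ij}(t_{k-1})$ are independent and lie in $[0,t_k^2]$. By the Chernoff bound, a sum of them with mean $\nu$ is at least $\nu/2-t_k^2u$, except with probability $e^{-u}$. Take $u=C\alpha^2t_k^{-2}\log n$. A union bound gives, for all $k$ and all members of the $k$th family,

$$\sum_{S_k}Y_{ij}^k\ge\frac12\sum_{S_k}\mathbb EY^k_{ij}-C\alpha^2\log n.$$

Sum over $k$. On the left, a positive entry contributes at most $f_{ij}(D_{ij})$. If $D_{ij}\ge2t_0$, let $k$ be largest with $2t_k\le D_{ij}$. Then $(i,j)$ lies in $S_0,\dots,S_k$ and $t_k>D_{ij}/4$, so the entry contributes at least $\frac12(\mathbb Ef_{ij})(D_{ij}/4)$ on the right. The entries in $(0,2t_0)$ cost at most $n^2t_0^2=\alpha^2$ in total. □

The last lemma bounds the bias that the adversary can create. Put $\xi_{ij}=\psi'(E_{ij})$.

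**Lemma 4.** *With probability at least $1-n^{-10}$, for all $\rho>0$, $D\in\rho\mathcal B$ and $\widetilde\Omega\supseteq\Omega$,*

$$\sum_{\widetilde\Omega}\xi_{ij}D_{ij}\le Cq\rho_*\rho.$$

*Proof.* Let $\ell_{ij}(x)$ equal $\xi_{ij}x$ on $\Omega$ and $(\xi_{ij}x)_+$ off $\Omega$. The left side is at most $\sum_{ij}\ell_{ij}(D_{ij})$, which does not involve the adversary. Moreover,

$$\mathbb E\ell_{ij}(x)=(1-p)|x|\,\mathbb E(g-\tau)_+\le\frac{C(1-p)q|x|}{1+\tau}.$$

Let $W=\sup_{\|D\|_*\le1}|\sum_{ij}(\ell_{ij}-\mathbb E\ell_{ij})(D_{ij})|$ and $k=10\log n$. Symmetrize, and apply (T1) conditionally on $E$ and $\Omega$ to the vectors $(\xi_{ij}D_{ij})$. Since the $\xi_{ij}$ are symmetric, this gives $\mathbb EW^k\le4^k\mathbb E\|\xi\|^k$.

The operator norm and the row and column norms of $\xi$ are 1-Lipschitz functions of $E$. Gaussian concentration and (T2) therefore give

$$(\mathbb E\|\xi\|^k)^{1/k}\le C\sqrt{n\,\mathbb E\xi_{11}^2}+C\sqrt{\log n}\le\frac{C\sqrt{nq}}{1+\tau}.$$

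The last step uses $nq\ge\log^2n$ and $(1+\tau)^2\le C\log n$. By Markov's inequality, $W\le C\sqrt{nq}/(1+\tau)$ except with probability $e^{-k}$.

For $D\in\rho\mathcal B$ we have $\sum|D_{ij}|\le n\rho$ and $\|D\|_*\le2\sqrt{\mu r}\rho$. Hence

$$\sum_{ij}\ell_{ij}(D_{ij})\le Cq\rho\,\frac{(1-p)n+\sqrt{\mu rn/q}}{1+\tau}.$$

The choice of $q$ gives $\sqrt{\mu rn/q}\le\sqrt{\mu rn/p}+(1-p)n$. Since $1-p\le L$, the lemma follows from (5). □

### 3.1 Proof of Theorem 1

Apply Lemma 3 to $f_{ij}(x)=\mathbf 1_\Omega(i,j)x^2$ at radius $1$. By homogeneity and (4),

$$\|D\|_F^2\le\frac{32}p\|\mathcal P_\Omega(D)\|_F^2+\frac{\rho^2}{100}\qquad\text{for all }\rho>0,\ D\in\rho\mathcal B.\tag{6}$$

Next let $a_{ij}(x)=x\,(\psi'(x-E_{ij})+\xi_{ij})$. Since $\psi'$ is odd, nondecreasing and 1-Lipschitz, Lemma 3 applies to $\mathbf 1_\Omega(i,j)a_{ij}$. We use it at radius $2\rho_k$ for the $O(\log n)$ values of $k$ with $\rho_k<n^2$. These events, the event of Lemma 4, and $\|E\|_F\le2n$ hold together with probability at least $1-n^{-5}$. Assume they do.

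We have $M^*\in\|M^*\|_F\,\mathcal B$, so (6) gives $\|M^*\|_F\le6p^{-1/2}\|\mathcal P_\Omega(M^*)\|_F\le\rho_K$. Thus the first round starts within its radius of $M^*$.

Consider any round with radius $\rho=\rho_k$ and $\|Z_0-M^*\|_F\le\rho$. Let $Z$ be its solution and $D=Z-M^*$. By Lemma 1, $M^*$ is feasible and $D\in2\rho\mathcal B$.

**Claim 1.** If $\rho<n^2$, then, with $C$ independent of $C_0$ and $C_1$,

$$\sum_{ij}D_{ij}^2\,\frac{\bar\Phi(\tau-|D_{ij}|/8)}{\bar\Phi(\tau')}\le C\left(\rho_*\rho+\frac{\rho^2}{C_0}\right).\tag{7}$$

*Proof of Claim 1.* Optimality gives $\langle\nabla F(Z),D\rangle\le0$. As $a_{ij}\ge0$, this implies

$$\sum_\Omega a_{ij}(D_{ij})\le\sum_{\widetilde\Omega}a_{ij}(D_{ij})\le\sum_{\widetilde\Omega}\xi_{ij}D_{ij}\le Cq\rho_*\rho.$$

On the other hand,

$$\mathbb Ea_{ij}(x)=|x|\int_0^{|x|}\Pr(|s-g|>\tau)\,ds\ge\frac{x^2}2\bar\Phi(\tau-|x|/2).$$

Lemma 3 now gives

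$$\frac p{64}\sum_{ij} D_{ij}^2\bar\Phi(\tau-|D_{ij}|/8)\le Cq\rho_*\rho+C\alpha^2\rho^2\log^2n.$$

Divide by $p\bar\Phi(\tau')=q/2$ and use (5). □

**Claim 2.** $\|D\|_F\le\rho/3$.

*Proof of Claim 2.* Suppose $\rho<n^2$. The ratio in (7) is at least $1$ when $|D_{ij}|\ge8\Delta$. So

$$\|D\|_F^2\le64n^2\Delta^2+C(\rho_*\rho+\rho^2/C_0).$$

Since $n\Delta\le\rho_*\le\rho/C_1$, this is at most $\rho^2/9$ for large $C_0$ and $C_1$.

Suppose $\rho\ge n^2$. From $2F(Z)\le2F(M^*)\le\|E\|_F^2$ we get $\|\mathcal P_\Omega(D)\|_F\le2\|E\|_F+n\tau\le Cn\sqrt{\log n}$. Then (6) gives $\|D\|_F^2\le Cn^3+\rho^2/25\le\rho^2/9$. □

By induction, every round starts within its radius of $M^*$. The last round has error at most $C_1\rho_*/3\le C\mathcal R(\mu r)$. □

**Remark.** As usual, we treat SDPs as solved exactly. The proof has room for numerical error. Since $F$ is 1-smooth, an objective error of $\rho^2/n^2$ gives $\langle\nabla F(Z),D\rangle\le3\rho^2/n$, which Claim 1 absorbs. Each round also delivers $\rho/3$ where $\rho/2$ suffices.

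## 4 A matching lower bound

**Theorem 2.** *Let $r\le n/2$ and $np\ge r$. For every estimator $\widehat M$ there are an adversary and a matrix $M^*$ of rank $r$, with $\mu,\kappa\le2$ and $\sigma_{\min}$ as large as desired, such that*

$$\|\widehat M-M^*\|_F\ge c\,\sigma\mathcal R(r)$$

*with probability at least $1-2n^{-1/2}$. If $p$ is bounded away from $1$ and $np/r\to\infty$, the right side can be replaced by $(1-o(1))\sigma\mathcal R_*$.*

### 4.1 Proof of Theorem 2

Partition $[n]$ into blocks $B_1,\dots,B_r$ of size $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$. Let $A$ be the indicator matrix of $\bigcup_bB_b\times B_b$. Call each set $\{i\}\times B_b$ a *cell*. Let $S$ be constant on each cell, with independent uniform signs as its values, and set

$$M^*=\Gamma A+\tfrac d2S,$$

with $d>0$ chosen below. The rows of $M^*$ are constant on blocks, so its rank is at most $r$. The matrix $A$ has rank $r$, condition number at most $3/2$ and incoherence below $2$. Hence, for all large $\Gamma$, every such $M^*$ has the required properties.

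Our adversaries act independently on each entry. After subtracting $\Gamma A$, the observation at an entry, which may be "missing", has a law depending only on the sign of its cell. Let $H^2$ be the squared Hellinger distance $\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$ between these two laws. The two laws of a whole cell are then at total variation distance at most $\sqrt{2nH^2/r}$.

**Claim 3.** If $2nH^2/r\le v^2$ with $0<v\le1/2$, then with probability at least $1-2n^{-1/2}$,

$$\|\widehat M-M^*\|_F\ge\frac{nd}2\sqrt{1-v-2n^{-1/4}}.$$

*Proof of Claim 3.* The two laws of a cell share a mixture component of weight $1-v$. Call a cell *blank* if its data come from this component. The number $N_0$ of entries in blank cells has mean $(1-v)n^2$ and variance at most $n^3$. So $N_0\ge(1-v)n^2-n^{7/4}$, except with probability $n^{-1/2}$.

Condition on the data, the estimate and the set of blank cells. The signs of the blank cells remain independent and uniform. Let $z$ be $\widehat M-\Gamma A$ restricted to those cells. Then $\langle z,S\rangle$ has mean zero and variance at most $n\|z\|_F^2$. So it is at most $n^{3/4}\|z\|_F$, except with probability $n^{-1/2}$. In that case the squared error is at least

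$$\frac{N_0d^2}4+\|z\|_F^2-d\,n^{3/4}\|z\|_F\ge\frac{d^2}4\left(N_0-n^{3/2}\right).\qquad\square$$

By averaging, the claim also holds for some fixed $S$. We apply it twice.

*No added entries.* Here $H^2=2p(1-e^{-d^2/8})\le pd^2/4$. Taking $d^2=r/(2np)$ and $v=1/2$ gives error at least $c\sqrt{rn/p}$.

*Added entries that hide the sign.* Suppose $p<1$, and set

$$N=(1-p)^2np/r,\qquad t=\sqrt{2\log(64(e+N))},\qquad d=\sqrt{t^2+2L}-t.$$

Then $L/d-d/2=t$. Let $\phi_\pm(y)=\phi(y\mp d/2)$ and

$$f_\pm=\max\{p\phi_\pm,\ \min(\phi_+,\phi_-)\}.$$

The adversary reveals an entry outside $\Omega$ with sign $\pm$ and value $y$ with probability $(f_\pm(y)/\phi_\pm(y)-p)/(1-p)$. This lies in $[0,1]$, and the observed values then have sub-density $f_\pm$.

Since $f_-(y)=f_+(-y)$, both signs give the same probability of being missing. We have $f_+=f_-$ on $|y|\le L/d$. For $y>L/d$ we have $f_+=p\phi_+$ and $f_-=p\phi_+e^{-d(y-L/d)}$. Therefore

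$$H^2=2p\,\mathbb E\left(1-e^{-d(g-t)_+/2}\right)^2\le2p\min(1,d^2)\bar\Phi(t)\le8p(1-p)^2\bar\Phi(t).$$

We used $\mathbb E(g-t)_+^2\le2\bar\Phi(t)/t^2$, $d\le L$ and $\min(1,L)\le2(1-p)$. It follows that $2nH^2/r\le16Ne^{-t^2/2}/t\le1/(4t)$. So Claim 3 applies with $v=1/(2\sqrt t)$.

Since $np\ge r$, we have $1/p\le2+4(1-p)^2n/r$. Thus

$$d\ge\frac L{\sqrt{t^2+2L}}\ge\frac{cL}{\sqrt{\log(e+(1-p)^2n/r)}}.$$

The better of the two constructions gives error $c\mathcal R(r)$.

In the asymptotic regime, $v\to0$ and $t=\sqrt{2\log(np/r)}+O(1)$. Also $\sqrt{t^2+2L}=\sqrt{2\log(n/r)}+O(1)$. Hence

$$\frac{nd}2=\frac{nL}{t+\sqrt{t^2+2L}}=(1+o(1))\mathcal R_*.\qquad\square$$

## 5 The sharp constant in polynomial time

**Theorem 3.** *Fix $\theta,\eta>0$. Suppose $\mu r=n^{o(1)}$ and $n^{-1+\theta}\le p\le1-\theta$. There is a polynomial time algorithm whose output satisfies, with probability $1-o(1)$ and for every $\widetilde\Omega\supseteq\Omega$,*

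$$\|\widehat M-M^*\|_F\le(1+\eta)\,\sigma\mathcal R_*.$$

In this section constants may depend on $\theta$, but not on $\eta$. It suffices to obtain the factor $1+C\eta$ when $\eta\le\theta/8$ and $1/\eta$ is an integer. The plan is to locate almost every entry of $M^*$ in an interval of length about $2\mathcal R_*/n$, and to return the midpoint.

**Parameter choices.** Let $q_1=n^{-1+4\eta}$, $\nu=\eta^4$ and $\delta=\eta^9$. Define $t,w>0$ by

$$p\bar\Phi(t)=(1+\eta)q_1,\qquad\bar\Phi(t+w)=q_1.$$

By (3), $t=\sqrt{2\log(p/q_1)}+O(1)$ and $t+w=\sqrt{2\log(1/q_1)}+O(1)$. Using (3) again, together with $L\ge\theta$,

$$w=(1+o(1))\frac{2(L+\log(1+\eta))}{2t+w}=(1+O(\eta))\frac{2\mathcal R_*}n,\qquad w\asymp\Delta\asymp\frac L{\sqrt{\log n}}.\tag{8}$$

Let $Z$ be the output of Algorithm 1. For $s\in\mathbb R$, mark the large residuals by

$$O^s_{ij}=q_1^{-1}\,\mathbf 1\{(i,j)\in\widetilde\Omega,\ M_{ij}-Z_{ij}>t+sw\}.$$

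Call a matrix $T\ge0$ an *$s$-witness* if there are matrices $W\ge0$, $Y\ge0$ and $Y'$ with

$$\begin{gathered}\|T\|_{\max}\le n^\eta,\qquad\|T\|_F\le2n,\qquad\|Y'\|_F\le2\delta n,\\W\le T\circ O^s+Y,\qquad\|W-(1+\eta)T\|\le n^{1-\eta},\qquad\|Y-Y'\|\le n^{1-\eta}.\end{gathered}$$

Informally, $T$ indicates a region where the marks are dense. The matrix $W$ certifies this by a spectral reweighting, an idea we take from Cheng and Ge (2018), and $Y$ is a small allowance for error. The witnesses form a compact convex set with a semidefinite description.

> **Algorithm 2.**
>
> 1. Run Algorithm 1 to get $Z$.
> 2. For each $s\in\eta\mathbb Z\cap(-1/\eta,1/\eta]$, find an $s$-witness $T^s$ maximizing $\sum_{ij}\min(T_{ij}/\nu,1)$. Put $H^s_{ij}=\min(T^s_{ij}/\nu,1)$.
> 3. Return $\widehat M=Z+w\widehat X$, where $\widehat X_{ij}=-\frac1\eta-\frac12+\eta\sum_sH^s_{ij}$.

Step 2 consists of $2/\eta^2$ SDPs.

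### 5.1 Proof of Theorem 3

Put $X=(M^*-Z)/w$. Define two matrices that depend on neither $Z$ nor the adversary:

$$O^-_{ij}=q_1^{-1}\mathbf 1\{(i,j)\in\Omega,\ E_{ij}>t\},\qquad O^+_{ij}=q_1^{-1}\mathbf 1\{E_{ij}>t+w\}.$$

Since $M-Z=E+wX$,

$$O^s_{ij}\ge O^-_{ij}\ \text{ if }X_{ij}\ge s,\qquad O^s_{ij}\le O^+_{ij}\ \text{ if }X_{ij}\le s-1.\tag{9}$$

Let $\mathbf J$ be the all-ones matrix. By the matrix Bernstein inequality, with probability $1-o(1)$,

$$\|O^--(1+\eta)\mathbf J\|,\ \|O^+-\mathbf J\|\le C\sqrt{n\log n/q_1}=n^{1-2\eta+o(1)}.\tag{10}$$

Assume (10) and the events of Section 3.1. The rest of the argument is deterministic.

**Claim 4.** For some constant $a>0$, $\ \sum_{ij}X_{ij}^2\min(e^{2a|X_{ij}|},n^a)\le Cn^2$.

*Proof of Claim 4.* In the present regime $q=n^{-1+o(1)}$. So $\tau'\ge c\sqrt{\log n}$, $\tau'w\ge c$ and $\rho_*\asymp nw$. In the last round of Algorithm 1 we have $D=-wX$, and the right side of (7) is at most $Cn^2w^2$.

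If $|D_{ij}|\ge16\Delta$, then $\tau-|D_{ij}|/8\le\tau'-|D_{ij}|/16$. By (3), the ratio in (7) is then at least

$$\exp\left(\tfrac{\tau'}2\min(|D_{ij}|/16,\ \tau')\right)\ge\min(e^{2a|X_{ij}|},n^a)$$

for a small constant $a$. All other entries have $|X_{ij}|\le C$. □

We next discard a few rows and columns, for the analysis only. By Lemma 1, $X\in Cn\mathcal B$. So

$$X_{ij}=\langle X_{i,\cdot},P_Ve_j\rangle+\langle u_i,b_j\rangle,\qquad\|u_i\|\le1,\qquad\sum_j\|b_j\|^2\le C\alpha^2n^2.$$

Keep the rows with $\|X_{i,\cdot}\|\le\sqrt n\log n$ and the columns with $\|b_j\|\le\alpha\sqrt n\log n$. By Markov's inequality, the resulting rectangle $\mathcal Q$ omits $o(n^2)$ entries. On $\mathcal Q$, the max norm of $X$ is at most $2\sqrt{\mu r}\log n=n^{o(1)}$.

For a function $\chi$, let $[\chi]$ be the matrix equal to $\chi(X_{ij})$ on $\mathcal Q$ and zero elsewhere. By (2),

$$\|[P]\|_{\max}\le n^{o(1)}\quad\text{for every fixed polynomial }P.\tag{11}$$

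To pass from polynomials to threshold functions we use sandwiching, a device from pseudorandomness (Diakonikolas et al., 2010).

**Claim 5.** For each fixed continuous $\chi:\mathbb R\to[0,1]$ there are polynomials $P^-\le\chi\le P^+$, independent of $n$, with $\|[P^+-P^-]\|_F\le\delta n$ for large $n$.

*Proof of Claim 5.* Given $b>0$, use (T3) to find $P$ with $|P-\chi|\le\frac b6e^{a|x|}$. The Taylor polynomials of $\frac b2\cosh(ax)$ increase locally uniformly to a function that is at least $\frac b4e^{a|x|}$. One of them already exceeds $|P|+1$ outside a compact interval. So a later one, $Q$, satisfies $Q\ge|P-\chi|$ everywhere.

Put $P^\pm=P\pm Q$, so that $P^+-P^-\le be^{a|x|}$. By Claim 4, the entries with $e^{2a|X_{ij}|}\le n^a$ contribute at most $Cb^2n^2$ to the squared norm. There are at most $Cn^{2-a}$ other entries, and by (11) each contributes at most $n^{o(1)}$. Take $b=c\delta$. □

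**Claim 6.** Some $s$-witness is at least $1$ on $\mathcal Q\cap\{X_{ij}\ge s+\eta\}$.

*Proof of Claim 6.* Let $\chi$ be $0$ on $(-\infty,s]$, $1$ on $[s+\eta,\infty)$ and linear in between. Take $P^\pm$ from Claim 5, put $G=[P^+-P^-]$, and set

$$T=[P^+],\qquad W=T\circ O^-,\qquad Y=G\circ O^-,\qquad Y'=(1+\eta)G.$$

These matrices are nonnegative, and $[\chi]\le T\le[\chi]+G$. The norm constraints follow from Claim 5, (2), (10) and (11). Where $X_{ij}\ge s$, (9) gives $W_{ij}\le T_{ij}O^s_{ij}$. Where $X_{ij}<s$, we have $P^-(X_{ij})\le0$, so $T_{ij}\le G_{ij}$ and $W_{ij}\le Y_{ij}$. □

**Claim 7.** The entries of any $s$-witness on $\mathcal Q\cap\{X_{ij}\le s-1-\eta\}$ sum to at most $C\delta n^2/\eta$.

*Proof of Claim 7.* Now let $\chi$ be $1$ on $(-\infty,s-1-\eta]$, $0$ on $[s-1,\infty)$ and linear in between, and take $P^\pm$ from Claim 5. By nonnegativity and (9),

$$\langle W,[P^-]\rangle\le\langle W,[\chi]\rangle\le\langle T\circ O^++Y,[\chi]\rangle\le\langle O^+,T\circ[P^+]\rangle+\langle Y,[P^+]\rangle.$$

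At the two ends, replace $W$ by $(1+\eta)T$, $O^+$ by $\mathbf J$, and $Y$ by $Y'$. By (2), (10), (11) and the witness constraints, each replacement costs at most $n^{2-\eta+o(1)}$. Thus

$$(1+\eta)\langle T,[P^-]\rangle\le\langle T+Y',[P^+]\rangle+o(n^2).$$

Both $[P^\pm]$ are within $\delta n$ of $[\chi]$ in Frobenius norm. Cauchy–Schwarz now gives $\eta\langle T,[\chi]\rangle\le C\delta n^2$. □

We can now finish the proof. Let $T$ be the witness of Claim 6. By convexity, $(1-\nu)T^s+\nu T$ is a witness. Its objective term equals $1$ on $\mathcal Q\cap\{X_{ij}\ge s+\eta\}$ and is at least $(1-\nu)H^s_{ij}$ elsewhere. The optimality of $T^s$ and Claim 7 give, respectively,

$$\sum_{\mathcal Q\cap\{X_{ij}\ge s+\eta\}}(1-H^s_{ij})\le\nu n^2,\qquad\sum_{\mathcal Q\cap\{X_{ij}\le s-1-\eta\}}H^s_{ij}\le\frac{C\delta n^2}{\eta\nu}=C\nu n^2.$$

Let $\bar H^s$ be $H^s$ reset to $1$ wherever $X_{ij}\ge s+\eta$, and to $0$ wherever $X_{ij}\le s-1-\eta$. All entries lie in $[0,1]$ and $\mathcal Q$ omits $o(n^2)$ of them, so $\|H^s-\bar H^s\|_F\le C\eta^2n$. Define $\bar X$ from the $\bar H^s$ as in Step 3. Summing over the $2/\eta^2$ levels gives $\|\widehat X-\bar X\|_F\le C\eta n$.

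Suppose $|X_{ij}|\le1/\eta-2$. We have $\bar H^s_{ij}=1$ for $s\le X_{ij}-\eta$, and $\bar H^s_{ij}=0$ for $s\ge X_{ij}+1+\eta$. Counting levels gives $|\bar X_{ij}-X_{ij}|\le\frac12+2\eta$.

The remaining entries have $|\bar X_{ij}-X_{ij}|\le3|X_{ij}|$. By Claim 4, their squared errors sum to at most $Cn^2(e^{-a/\eta}+n^{-a})\le C\eta^2n^2$. Together with (8), this yields

$$\|\widehat M-M^*\|_F=w\|\widehat X-X\|_F\le\left(\tfrac12+C\eta\right)nw\le(1+C\eta)\mathcal R_*.\qquad\square$$

## 6 Principal Component Regression

Let $y=M^*\beta^*+\varphi+\epsilon$, where $\varphi$ is a fixed model mismatch and $\epsilon\sim\mathcal N(0,\gamma^2I)$ is independent of $(E,\Omega,\widetilde\Omega)$. Following Bhaskara et al. (2021), take the best rank $r$ approximation $Z^{(r)}$ of the completed matrix, here the output of Algorithm 1. Let $\widehat\beta$ be a least squares fit of $y$ on $Z^{(r)}$. We bound the error of the fitted values, which is the quantity controlled in the proof of their PCR theorem.

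**Corollary 1.** *Assume (4). With probability at least $1-n^{-5}$,*

$$\frac1n\mathbb E_\epsilon\|Z^{(r)}\widehat\beta-M^*\beta^*\|_2^2\le\frac{\gamma^2r+\|\varphi\|_2^2+C\sigma^2\mathcal R(\mu r)^2\|\beta^*\|_2^2}n.$$

*Proof.* Since $M^*$ has rank at most $r$, we have $\|Z^{(r)}-M^*\|_F\le2\|Z-M^*\|_F$. Let $\Pi$ project onto the column space of $Z^{(r)}$. Then

$$Z^{(r)}\widehat\beta-M^*\beta^*=\Pi(\varphi+\epsilon)-(I-\Pi)(M^*-Z^{(r)})\beta^*.$$

The two terms are orthogonal. The first has expected squared norm at most $\|\varphi\|_2^2+\gamma^2r$, and Theorem 1 bounds the second. □

## 7 Conclusion

An adversary who sees the noise and only adds observations can force an error per entry that decays only logarithmically in $n$. Convex programs built on the extreme residuals match this limit, including its leading constant at subpolynomial rank. We have not determined the leading constant at polynomial rank or near the sampling threshold. The dependence on large $\mu$ when $p$ is very close to $1$ also remains open.
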